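# When Does Curvature Help? Sharp Entropy and Learning Rates for Euler's Elastica Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Euler's elastica (EE) strengthens the total variation (TV) penalty by charging for the squared mean curvature of level sets. We determine in every dimension $d\ge2$ how much this extra term reduces the complexity of classification. In the plane it lowers the $L^1$ metric entropy from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$, and the minimax excess risk from $n^{-1/4}$ to $n^{-2/7}$. For $d\ge3$ it changes neither order. The entropy remains $\varepsilon^{-d}$ and the risk remains $n^{-1/(d+2)}$, with constants independent of the weight on curvature. If the mean curvature is replaced by the full second fundamental form, the orders become $\varepsilon^{-(d+1)/2}$ and $n^{-2/(d+5)}$. None of these results has a logarithmic gap. The negative result comes from exponentially many embedded hypersurfaces with arbitrarily small Willmore energy. The positive result comes from extending the Dudley–Bronshtein entropy theorem to all boundaries of bounded area and total curvature.

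**Keywords:** Euler's elastica, total variation, geometric regularization, metric entropy, minimax rates, Willmore energy

> "Nothing at all takes place in the universe in which some rule of maximum or minimum does not appear."
> — Leonhard Euler (1707–1783)

## 1. Introduction

A regularizer is useful for supervised learning when the functions it favors can be learned from few examples. Geometric regularizers favor functions with simple level sets. Total variation (Rudin et al., 1992) and the level set classifier of Varshney and Willsky (2010) measure simplicity by area. Euler's elastica (Chan et al., 2002) also measures bending. Lin et al. (2015) brought the elastica penalty

$$\int(1+b\kappa^2)|\nabla u|\,dx,\qquad \kappa=\nabla\cdot\frac{\nabla u}{|\nabla u|},$$

into supervised learning. They asked whether the advantages of these penalties on images survive in high dimensions.

For TV the statistical picture is known. The squared estimation error has minimax order $n^{-1/d}$, up to logarithms, on grids (Sadhanala et al., 2016), in white noise (del Álamo et al., 2021), and under random design (Hu et al., 2022). Faster rates are available for convex or uniformly smooth decision regions, through the entropy bounds of Dudley (1974) and Bronshtein (1976); see Mammen and Tsybakov (1999).

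An integral curvature bound falls outside that theory, since it permits necks, nearly touching sheets and complicated topology. We know of no sharp entropy bound or minimax rate for the elastica ball, even for $d=2$. The consistency condition of Lin et al. (2015, Theorem 12) does not provide one. It involves sup-norm covering numbers of a TV ball, which are infinite because the ball contains the indicators of infinitely many disjoint small balls.

One might expect the curvature term to supply a second derivative in every dimension. Indeed, integral varifolds with integrable mean curvature are rectifiable of second order (Menne, 2013). This expectation turns out to be wrong at the level of complexity. Our contributions are:

1. **Mean curvature does not improve the classification rate when $d\ge3$.** The EE and TV balls have the same order of $L^1$ entropy and the same minimax classification rate, uniformly in $b$ (Theorems 13 and 16). Even single decision boundaries of bounded elastica energy have entropy of order at least $\varepsilon^{-(d-3)}$.

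2. **Total curvature controls the entropy of sets.** Sets with $\int_{\partial E}(1+|A|)\le M$, where $A$ is the second fundamental form, have entropy of exact order $M^{(d+1)/2}\varepsilon^{-(d-1)/2}$ (Theorem 14). No assumption on reach, topology or the number of components is needed.

3. **A full curvature (FC) penalty lowers the effective dimension from $d$ to $(d+1)/2$** (Theorems 15 and 16). In the plane EE is an FC penalty, so this also settles the classical elastica model.

| Penalty | $L^1$ entropy | Excess classification risk | Squared error |
|---|---|---|---|
| TV (known) | $\varepsilon^{-d}$ | $n^{-1/(d+2)}$ | $n^{-1/d}$, up to logarithms |
| EE, $d=2$ | $\varepsilon^{-3/2}$ | $n^{-2/7}$ | $n^{-4/7}$ |
| EE, $d\ge3$ | $\varepsilon^{-d}$ | $n^{-1/(d+2)}$ | at least $n^{-\min\{2/(d+2),\,1/(d-2)\}}$ |
| FC, $d\ge3$ | $\varepsilon^{-(d+1)/2}$ | $n^{-2/(d+5)}$ | $n^{-2/(d+1)}$, up to logarithms if $d=3$ |

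*Table 1: Orders of entropy and minimax risk.*

Section 2 recalls the penalties and the minimal surfaces that we need. Section 3 sets up the learning problem. Section 4 gives the constructions, from which Section 5 derives the main theorems. Section 6 concludes, and Appendix A proves a smoothing result.

## 2. Preliminaries

Throughout, $d\ge2$. Data lie in $X=[0,1]^d$ and energies are computed on $\Omega=(-1,2)^d$. Thus, as in Lin et al. (2015, Section 3.2), the data stay away from the boundary of the domain.

We write $H_q(\mathcal F,\varepsilon)$ for the logarithm of the least number of closed $L^q(X)$ balls of radius $\varepsilon$ that cover $\mathcal F$. Sets are identified with their indicators. A *smooth set* is a relatively closed $d$-dimensional $C^\infty$ submanifold with boundary of $\Omega$ or of $\mathbb R^d$. Constants $c,C>0$ may change from line to line and, unless stated otherwise, may depend on the fixed parameters of the model. Equality up to such constants is written $\asymp$.

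### 2.1 Total Variation (TV)

The benchmark is the following result (Birman and Solomjak, 1967; Dutta and Nguyen, 2018, Theorem 3.1).

**Theorem 1** *The functions on $X$ with $|u|\le1$ and total variation at most $1$ have $L^1$ entropy $\asymp\varepsilon^{-d}$ as $\varepsilon\to0$.*

### 2.2 Euler's Elastica (EE)

For a hypersurface with unit normal $\nu$, let $A$ be its second fundamental form and let $\kappa=\operatorname{tr}A$. Its *Willmore energy* is $\int\kappa^2$. An even integrand $f$ defines energies of smooth sets and of smooth functions:

$$\mathcal E[E]=\int_{\partial E\cap\Omega}f(A),\qquad 
\mathcal E[u]=\int_{\Omega\cap\{\nabla u\neq0\}}f(A)|\nabla u|\,dx=\int_{\mathbb R}\mathcal E[\{u\ge t\}]\,dt. \tag{1}$$

For a function, $A$ refers to the level set through the point, and the last equality is the coarea formula. The choice $f=1$ gives TV. The choice $f=1+b\kappa^2$, with $b>0$, gives EE.

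Nonsmooth objects are treated by $L^1$ relaxation (Ambrosio and Masnou, 2003). Sheets of even multiplicity are invisible in an $L^1$ limit, although they affect the energy. This phenomenon is familiar from Bellettini et al. (1993) and Masnou and Nardi (2013), and our lower bounds exploit it.

### 2.3 Saddle Towers

The following surfaces were constructed by Karcher (1988) and classified by their flux polygons by Pérez and Traizet (2007). Rodríguez (2006, Section 1) summarizes the construction.

**Theorem 2 (Saddle Towers)** *Let the unit vectors $\tau_1,\dots,\tau_{2m}\in\mathbb R^2$, with $m\ge3$ and repetitions allowed, be the successive edges of a convex polygon with nonempty interior. Suppose that the polygon is not a parallelogram with sides $1$ and $m-1$. Then there is a connected, properly embedded minimal surface $\mathcal T\subset\mathbb R^2_y\times\mathbb R_w$, symmetric in each plane $w=j$, $j\in\mathbb Z$, whose ends modulo the period are $2m$ Scherk-type ends with directions $\tau_1,\dots,\tau_{2m}$.*

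The statement about ends means that, outside a solid cylinder around the $w$-axis, $\mathcal T$ consists of $2m$ disjoint *wings*. The $j$th wing is a graph over the far part of the half-plane $\mathbb R_+\tau_j\times\mathbb R$. Its graph function converges exponentially to a constant, together with all derivatives.

## 3. The Proposed Framework

### 3.1 Problem Setup

Besides TV and EE, we consider the *full curvature* integrand

$$f(A)=1+b|A|^p,\qquad b>0,\quad 1\le p<\infty .$$

For $d=p=2$ it coincides with EE. For each of the three penalties, define

$$\mathcal B=\overline{\{u\in C^\infty(\Omega):|u|\le1,\ \mathcal E[u]\le1\}},\qquad 
\mathcal S(M)=\overline{\{E\text{ smooth}:\mathcal E[E]\le M\}},$$

with closures in $L^1(X)$. A subscript indicates the penalty. Since the functions are bounded, the closures are the same in every $L^q(X)$ with $1\le q<\infty$, and taking them does not change covering numbers.

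We observe $n$ independent copies of $(\mathbf x,Y)$. The law $P_X$ of $\mathbf x$ has a density on $X$ bounded by a fixed $\Lambda\ge1$, and $u(\mathbf x)=\mathbb E[Y\mid\mathbf x]$ belongs to $\mathcal B$.

- In classification $Y\in\{-1,1\}$. The loss of a classifier $g$ is its excess misclassification risk $\int|u|\,\mathbf 1[g\ne\operatorname{sign}u]\,dP_X$.
- In regression $Y\in[-1,1]$. The loss of an estimate $g$ is $\int(g-u)^2dP_X$.

The minimax expected losses are denoted by $R_n^{\rm cls}(\mathcal B)$ and $R_n^{\rm reg}(\mathcal B)$.

### 3.2 Cubes of Sets

All our lower bounds come from families of the following kind.

**Definition 3** *A **$(k,v)$-cube** is a family of sets $\{E_\omega:\omega\in\{0,1\}^k\}$, together with disjoint sets $U_1,\dots,U_k\subset X$ of volumes between $v$ and $Cv$, such that flipping $\omega_a$ changes $\mathbf 1_{E_\omega}|_X$ exactly on $U_a$. It has **cost at most $M$** if each $E_\omega$ is an $L^1(X)$ limit of smooth subsets of $\mathbb R^d$ whose energies, integrated over $\overline\Omega$, are at most $M$.*

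**Lemma 4** *Suppose that a $(k,v)$-cube of cost at most $M$ exists, with $k\ge8$ and $M\ge1$. Put $h=1/(4M)$. Then*

$$H_1(\mathcal S(M),kv/17)\ge ck,\qquad H_q\big(\mathcal B,h(kv)^{1/q}/9\big)\ge ck .$$

*If $nh^2v\le1$, then $R_n^{\rm cls}(\mathcal B)\ge chkv$ and $R_n^{\rm reg}(\mathcal B)\ge ch^2kv$.*

**Proof** We first check that $u_\omega=h(2\cdot\mathbf 1_{E_\omega}-1)$ belongs to $\mathcal B$. Let $E$ be a smooth approximant of $E_\omega$, with signed distance function $d_E$, positive inside. Let $\psi$ be smooth and nondecreasing, with $\psi(t)=\operatorname{sign}t$ for $|t|\ge1$. For small $\sigma$, the function $h\psi(d_E/\sigma)$ is smooth on $\Omega$, and its regular level sets are parallel to $\partial E$. By (1), its energy has upper limit at most $2hM=1/2$ as $\sigma\to0$. Since $\mathcal B$ is closed, $u_\omega\in\mathcal B$.

The Varshamov–Gilbert bound gives at least $2^{k/8}$ words at mutual Hamming distance at least $k/8$. This proves both entropy bounds.

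For the risks we use Assouad's argument (Tsybakov, 2009, Chapter 2). Take $P_X$ uniform and $Y\in\{-1,1\}$. If two words differ only at $a$, the laws of the corresponding samples have Kullback–Leibler divergence at most $Cnh^2v\le C$. Their total variation distance is therefore at most $1-c$. For any fixed output, its losses on $U_a$ under the two words sum to at least $hv$ in classification and $2h^2v$ in regression. Averaging over words and summing over $a$ finishes the proof. ∎

## 4. Geometric Constructions and an Encoding Algorithm

### 4.1 Catenoid Tubes for EE

A smooth minimal hypersurface cannot be changed locally, because of unique continuation. We build a singular one that can be changed independently in every cell of a grid, and then remove its singularities.

Let $d\ge3$. Write points as $(x,z)\in\mathbb R^{d-1}\times\mathbb R$, and put $r=|x|$. The catenoid is the hypersurface $r=\rho(z)$, where

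$$\rho''=(d-2)\rho^{2d-5},\qquad \rho(0)=1,\quad\rho'(0)=0 .$$

The function $\rho$ is even and satisfies $1+\rho'^2=\rho^{2(d-2)}$. Hence $\rho''/(1+\rho'^2)=(d-2)/\rho$, which says that $\kappa=0$.

On the positive part of its maximal interval, $\rho'$ increases from $0$ to $\infty$. We can therefore define $0<l_1<l_2$ by

$$\rho'(l_i)=\tan\alpha_i,\qquad \sin\alpha_i=i/3,\qquad i=1,2 .$$

Note that $\rho(l_2)<2$. Put $L=2l_1+2l_2$, and define two profiles on $[0,L]$:

$$R_0(z)=\rho\big(\operatorname{dist}(z,\{0,2l_1,L\})\big),\qquad 
R_1(z)=\rho\big(\operatorname{dist}(z,\{0,2l_2,L\})\big).$$

They agree near $0$ and $L$, and differ on $(l_1,l_2)$. The corners of $R_0$ are at $l_1$ and $L-l_2$. Those of $R_1$ are at $l_2$ and $L-l_1$.

A *block in state $e\in\{0,1\}$* consists of three kinds of pieces:

- the tube $r=R_e(z)$, with multiplicity $3$;
- the hyperplanes $z=l_1$ and $z=L-l_1$, with multiplicity $2$;
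- the hyperplanes $z=l_2$ and $z=L-l_2$, with multiplicity $4$.

Whenever a hyperplane passes through a corner of the profile, we delete its part inside the tube. The two states then coincide in $\{r\ge2\}$.

The tube meets the hyperplanes along $(d-2)$-spheres, called *junctions*. At each junction, list the outgoing unit tangents in the $(r,z)$ half-plane, with multiplicity.

- At a corner with angle $\alpha_i$, there are three copies of each of $(-\sin\alpha_i,\pm\cos\alpha_i)$, and $2i$ copies of $(1,0)$. They sum to zero because $6\sin\alpha_i=2i$. They form a triangle with sides $3,3,2i$.
- Every other junction is a transversal crossing. The tangents form a parallelogram with sides $3$ and $2$, or $3$ and $4$.

Thus Theorem 2 applies at every junction.

**Definition 5** *A **scaffold** is a closed set $S\subset\mathbb R^d$, compact or $\mathbb Z^d$-periodic, with the following structure. Outside finitely many disjoint spheres (per period), it is a smooth two-sided embedded hypersurface with a locally constant multiplicity $\mu\in\{2,3,4\}$. Near each sphere, it is a translated and dilated copy of a junction above. It **encloses** $E$ if $\mathbf 1_E$ is locally constant off $S$ and jumps exactly across the faces of multiplicity $3$.*

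**Proposition 6 (Smoothing)** *If a scaffold $S$ encloses $E$, then there are smooth sets $E_N\subset\mathbb R^d$, with compact or periodic boundaries respectively, such that $E_N\to E$ in $L^1_{\rm loc}$ and*

$$\int_{\partial E_N}(1+b\kappa^2)\longrightarrow\int_S\mu\,(1+b\kappa^2)\qquad\text{for every }b\ge0 .$$

*The last integral is over the smooth part of $S$. In the periodic case, both integrals are over one period.*

The proof is in Appendix A.

**Proposition 7** *Let $d\ge3$. For every integer $Q\ge1$ there is a $(k,v)$-cube with $k\asymp Q^d$, $v\asymp Q^{-d}$, and EE cost at most $CQ$. The cube and the constants do not depend on $b$.*

**Proof** Fix an integer multiple $P\ge5$ of $L$. Tile $\mathbb R^d$ by translates of $[0,P]^{d-1}\times[0,L]$, and put a block around the vertical axis of each cell. Choose the states freely in $[0,PQ]^d$ and extend them periodically.

Whatever the states, the hyperplanes of adjacent cells match, and the tubes join smoothly at catenoid necks. Dividing by $PQ$ gives a periodic scaffold that encloses the union $E_\omega$ of the solid tubes. Its weighted area per period is at most $CQ$, and $\kappa=0$ on every face. Proposition 6 gives the cost bound. Flipping one state changes a set of volume $\asymp Q^{-d}$ inside the corresponding cell. ∎

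### 4.2 Closed Decision Boundaries for EE

In higher dimensions we can close up this construction at comparable cost, and then shrink it.

**Proposition 8** *Let $d\ge4$. For every large integer $Q$ there is a $(k,v)$-cube with $k\asymp Q^d$, $v\asymp Q^{-d(d-2)/(d-3)}$, and EE cost at most $1$.*

**Proof** A. *Tapering the tubes.* Take $Q^{d-1}$ vertical axes on a grid of spacing $5/Q$ in $[0,5]^{d-1}$. Starting at height $2$, stack $2Q$ blocks along each axis, with the $j$th block dilated by

$$\ell_j=\min(j,\,2Q+1-j)^2\,Q^{-3}.$$

The tubes are disjoint, have height at most $2L$, and share $8Q$ hyperplanes.

For $j<Q$, join the catenoid profiles of blocks $j$ and $j+1$ by a smooth cutoff, within distance $l_1\ell_j/2$ of their common height. No hyperplane meets this zone. Treat the upper half symmetrically. Since $\ell_{j+1}/\ell_j=1+O(1/j)$, the joined profile, rescaled by $1/\ell_j$, is within $C/j$ of $\rho$ in $C^2$. Thus $|\kappa|\le C/(j\ell_j)$ on an area of at most $C\ell_j^{d-1}$.

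Close both ends of each tube with a fixed smooth cap, dilated by $\ell_1$. Each tube then has area at most $CQ^{2-d}$. Since $d\ge4$, its Willmore energy is at most

$$C\sum_{j\le Q}\frac{\ell_j^{d-3}}{j^2}=CQ^{-3(d-3)}\sum_{j\le Q}j^{2d-8}\le CQ^{2-d}.$$

The term $j=1$ also accounts for the caps.

B. *Closing the hyperplanes.* For large $Q$, all tubes lie in $D\times(1,\infty)$, where $D$ is a fixed ball centered at the origin. Fix a smooth convex body $B\subset\{z\le1\}$ with $0\in\operatorname{int}B$ and $D\times\{1\}\subset\partial B$. Replace the hyperplane at height $\lambda$ by $\lambda\,\partial B$, keeping its multiplicity and its deleted disks.

These hypersurfaces are nested and disjoint. By convexity, they meet $D\times(1,\infty)$ only in $D\times\{\lambda\}$. Each has bounded area and Willmore energy. We obtain a compact scaffold of bounded diameter, with weighted area and weighted Willmore energy at most $CQ$.

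C. *Scaling.* Dilation by $t=cQ^{-1/(d-3)}$ multiplies area by $t^{d-1}$ and Willmore energy by $t^{d-3}$. For small $c$, the dilated scaffold has energy at most $1/2$ and can be translated into $X$. Vary only the blocks with $Q/2\le j\le Q$. There are $\asymp Q^d$ of them, and each flip changes a volume $\asymp(t/Q)^d$. Now apply Proposition 6. ∎

### 4.3 Parallel Sheets for FC

**Proposition 9** *Let $d\ge2$. For integers $Q\ge1$ and $1\le m\le Q^2$, there is a $(k,v)$-cube with $k=mQ^{d-1}$, $v\asymp Q^{-(d+1)}$, and FC cost at most $Cm$.*

**Proof** Fix a nonzero $\phi\in C_c^\infty((0,1)^{d-1})$ with $0\le\phi\le1/4$. Consider the disjoint graphs

$$z=\frac{l-1/2}{m}+Q^{-2}\sum_{a\in\{0,\dots,Q-1\}^{d-1}}\omega_{l,a}\,\phi(Qx-a),\qquad l=1,\dots,m .$$

Their slopes and curvatures are bounded. Let $E_\omega$ be the closure of the set of points lying above an odd number of them. Each bit controls the region under one bump. ∎

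### 4.4 Encoding Algorithm for FC

In this subsection, $E\subset\Omega$ is a smooth set whose boundary $\Sigma=\partial E\cap\Omega$ satisfies

$$\int_\Sigma(1+|A|)\le M,\qquad M\ge1. \tag{2}$$

We record where, and with what slope, $\Sigma$ meets the lines of successively finer grids. Predicting new Taylor data from old data goes back to Kolmogorov and Tikhomirov (1959), and Chandrasekaran et al. (2009) use it across scales for smooth boundaries. Under (2), however, $\Sigma$ has no charts of controlled size. We replace charts by a cut whose $(d-2)$-dimensional measure is controlled.

#### 4.4.1 Cutting the Boundary

For $a\in(\frac12,\frac34)$ and $\theta\in(\frac1{4d},\frac1{2d})$, put $K=[-a,1+a]^d$ and

$$Z=(\Sigma\cap\partial K)\ \cup\ \bigcup_{i=1}^d\big(\Sigma\cap K\cap\{\nu_i^2=\theta\}\big).$$

On $\Sigma$ we have $|\nabla\nu_i^2|\le2|A|$. By the coarea formula and Sard's theorem, we can fix $a$ and $\theta$ so that $Z$ lies in finitely many smooth $(d-2)$-manifolds and

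$$\mathcal H^{d-2}(Z)\le CM. \tag{3}$$

Partition $(\Sigma\cap K)\setminus Z$ into relatively open pieces $\Sigma_1,\dots,\Sigma_d$, according to the first index $i$ with $\nu_i^2>\theta$. Then $\overline{\Sigma_i}\setminus\Sigma_i\subset Z$.

For a fixed $i$, write points as $(x,t)$, where $t$ is the $i$th coordinate and $x=\pi_i(x,t)$ collects the others. Near each point of $\overline{\Sigma_i}$, the hypersurface $\Sigma$ is a single graph over $x$. At such a point the graph has gradient at most $C$ and Hessian at most $C|A|$. Let $D_i(x)$ be the finite set of pairs $(t,\xi)$, where $(x,t)\in\Sigma_i$ and $\xi$ is this gradient.

Let $0<r\le1/4$ and $w\in[0,r]^{d-1}$. The components of

$$\{(s,t)\in[0,1]\times\mathbb R:(x+sw,t)\in\Sigma_i\}$$

are graphs $t=g(s)$ over relatively open subintervals of $[0,1]$, with $|g'|\le Cr$. We call them *arcs*. An arc is *complete* if its interval is $[0,1]$, and *broken* otherwise. For a complete arc $\gamma$, put $A_\gamma=\int_0^1|A|(x+sw,g(s))\,ds$. Define

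$$W_i(x,w)=\#D_i(x)+\sum_{\gamma\text{ complete}}A_\gamma+\frac1r\,\#\{\text{broken arcs}\}.$$

**Lemma 10** *A complete arc $\gamma$ from $(t,\xi)\in D_i(x)$ to $(t',\xi')\in D_i(x+w)$ satisfies*

$$|\xi'-\xi|\le CrA_\gamma,\qquad |t'-t-\xi\cdot w|\le Cr^2A_\gamma. \tag{4}$$

*Moreover, $\int W_i(x,w)\,dx\le CM$.*

**Proof** Integrating the Hessian bound along the arc gives (4). By (2) and the area formula for $\pi_i$, each of the first two terms of $W_i$ has integral at most $M$.

A broken arc has a limiting endpoint $(s,t)$ with $(x+sw,t)\in Z$. Since $\Sigma$ is locally a single graph there, at most two arcs have this endpoint. Hence the number of broken arcs is at most twice the number of preimages of $x$ under

$$[0,1]\times Z\ni(s,z)\mapsto\pi_iz-sw .$$

This map has Jacobian at most $|w|$. By the area formula and (3), the number of broken arcs has integral at most $CMr$. ∎

#### 4.4.2 Predicting Labels

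Let $y\in K_0=[-\frac14,\frac54]^d$ and $\zeta\in[0,r]^d$. Suppose that each pair $(t,\xi)\in D_i(\pi_iy)$ is known through an approximation with

$$|\tilde t-t|\le r^2,\qquad|\tilde\xi-\xi|_\infty\le r. \tag{5}$$

We predict $\mathbf 1_E(y+\zeta)$ by counting crossings of the approximate tangent planes:

$$\mathbf 1_E(y)+\sum_{i=1}^d\ \sum_{(t,\xi)\in D_i(\pi_iy)}\Big(\mathbf 1[y_i>\tilde t\,]+\mathbf 1[y_i+\zeta_i>\tilde t+\tilde\xi\cdot\pi_i\zeta]\Big)\pmod 2. \tag{6}$$

**Lemma 11 (Prediction)** *For each $\zeta\in[0,r]^d$ there is a set of measure at most $CMr^2$ such that, for every $y\in K_0$ outside it, (6) equals $\mathbf 1_E(y+\zeta)$ for all approximations satisfying (5).*

**Proof** The case $\zeta=0$ is trivial. Otherwise, the segment $[y,y+\zeta]$ lies in the interior of $K$. For almost every $y$, it avoids $Z$, has its endpoints off $\Sigma$, and is transversal to $\Sigma$. The change of label is then the parity of its number of intersections with $\bigcup_i\Sigma_i$.

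Fix $i$, $x=\pi_iy$ and $w=\pi_i\zeta$, and let $y_i$ vary. Intersections with $\Sigma_i$ are the zeros of $y_i+s\zeta_i-g(s)$ on the arcs.

On a complete arc, the number of zeros has the parity of

$$\mathbf 1[y_i>g(0)]+\mathbf 1[y_i+\zeta_i>g(1)].$$

By (4) and (5), this equals the corresponding term of (6) unless $|y_i-g(0)|\le r^2$ or $|y_i+\zeta_i-g(1)|\le Cr^2(1+A_\gamma)$.

A broken arc can meet the segment, or contribute an odd term to (6), only if $y_i$ lies within $Cr$ of the range of $g$. This excludes an interval of length at most $Cr$.

The excluded values of $y_i$ do not depend on the approximations, and have measure at most $Cr^2W_i(x,w)$. Integrate in $x$ using Lemma 10, and sum over $i$. ∎

#### 4.4.3 The Code

**Proposition 12** *For each integer $J\ge2$, the sets satisfying (2) can be described, with $L^1(X)$ error at most $CM4^{-J}$, by binary words of length at most $CM2^{J(d-1)}$.*

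**Proof** A. *States.* Put $r_j=2^{-j}$ and $G_j=r_j\mathbb Z^d\cap[0,\frac54)^d$, for $2\le j\le J$. Translate $E$, together with its pieces $\Sigma_i$, by a uniform random vector $\sigma\in[0,\frac14)^d$. For nonnegative functions $F$,

$$\mathbb E\sum_{y\in G_j}F(y-\sigma)\le r_j^{-d}\int_{K_0}F,\qquad 
\mathbb E\sum_{x\in\pi_iG_j}F(x-\pi_i\sigma)\le r_j^{1-d}\int F. \tag{7}$$

The *state at level $j$* consists of the following data for $E+\sigma$:

- the labels of the points of $G_j$;
- the lists $D_i(x)$, for all $i$ and all $x\in\pi_iG_j$, with heights rounded to $r_j^2\mathbb Z$ and slopes rounded to $r_j\mathbb Z^{d-1}$.

Lists are sorted and repeated entries are kept. A rounded pair can be written in full with $Cj$ bits. Every transmitted list is delimited using one extra bit per entry and one final bit. We write level $2$ in full, at expected cost at most $CM$.

B. *Refining the lists.* Suppose that level $j$ is known. For each $i$, each $x\in\pi_iG_j$ and each $w\in\{0,r_{j+1}\}^{d-1}$, transmit the new list at $x+w$ as follows.

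For each entry at $x$, send one bit to say whether its arc is complete. If it is, send in signed unary notation the integer coordinates of

$$\left(\frac{\tilde t'-\tilde t-\tilde\xi\cdot w}{r_{j+1}^2},\ \frac{\tilde\xi'-\tilde\xi}{r_{j+1}}\right).$$

By (4), this takes at most $C(1+A_\gamma)$ bits. The remaining entries at $x+w$ lie on distinct broken arcs. Send each in full, using $Cj\le C/r_j$ bits.

The cost for this list is at most $C(1+W_i(x,w))$, with $r=r_j$. By Lemma 10 and (7), the expected total is at most $CMr_j^{1-d}$.

C. *Refining the labels.* Each point of $G_{j+1}$ is uniquely of the form $y+\zeta$, with $y\in G_j$ and $\zeta\in\{0,r_{j+1}\}^d$. Predict its label from level $j$ by (6), and send the list of mistakes. By Lemma 11 and (7), the expected number of mistakes is at most $CMr_j^{2-d}$. Each costs $Cj\le C/r_j$ bits. The expected total is again at most $CMr_j^{1-d}$.

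D. *Decoding.* The costs form a geometric series, with sum at most $CMr_J^{1-d}$. On each cube $y+[0,r_J)^d$ with $y\in G_J$, predict all labels by (6). By Lemma 11, (7) and integration in $\zeta$, the expected volume of wrong labels is at most $CMr_J^2$. By Markov's inequality, some $\sigma$ satisfies both bounds after the constants are tripled.

Finally, round this $\sigma$ down to $\tilde\sigma\in r_J^2\mathbb Z^d$, and append $\tilde\sigma$ using $CJ$ bits. The decoder translates its predicted set by $-\tilde\sigma$. The region of prediction then contains $X$. Since $\Sigma$ has area at most $M$, replacing $\sigma$ by $\tilde\sigma$ adds an error of at most $M|\sigma-\tilde\sigma|\le CMr_J^2$. ∎

## 5. Theoretical Properties

### 5.1 Entropy of EE

**Theorem 13 (Mean Curvature)** *Let $d\ge3$. There are constants $c,C,\varepsilon_0>0$, depending only on $d$, such that for all $b>0$ and $0<\varepsilon\le\varepsilon_0$,*

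$$c\,\varepsilon^{-d}\le H_1(\mathcal B_{\rm EE},\varepsilon)\le H_1(\mathcal B_{\rm TV},\varepsilon)\le C\varepsilon^{-d}.$$

*If $d\ge4$ and $b$ is fixed, then also $H_1(\mathcal S_{\rm EE}(1),\varepsilon)\ge c_b\,\varepsilon^{-(d-3)}$ for all small $\varepsilon$.*

**Proof** The upper bounds follow from $\mathcal B_{\rm EE}\subset\mathcal B_{\rm TV}$ and Theorem 1.

For the cube of Proposition 7, we have $h\asymp1/Q$ and $kv\asymp1$. Apply Lemma 4 with $Q=\lfloor c/\varepsilon\rfloor$. No constant in this argument involves $b$.

For the cube of Proposition 8, we have $kv\asymp Q^{-d/(d-3)}$. Apply Lemma 4 with $Q=\lfloor c\,\varepsilon^{-(d-3)/d}\rfloor$. ∎

### 5.2 Entropy of FC

**Theorem 14 (Sets of Bounded Total Curvature)** *Let $d\ge2$, $p\ge1$ and $b>0$. For all $M\ge1$ and $0<\varepsilon\le1$,*

$$H_1(\mathcal S_{\rm FC}(M),\varepsilon)\le CM^{(d+1)/2}\varepsilon^{-(d-1)/2}.$$

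*The reverse inequality, with another constant, holds for $M\ge M_0$ and $\varepsilon\le\varepsilon_0$. All constants depend only on $d$, $p$ and $b$.*

**Proof** Since $1+|A|\le C(1+b|A|^p)$, Proposition 12 applies with $CM$ in place of $M$. Take the least $J\ge2$ for which its error is at most $\varepsilon$. Then $2^J\le C\sqrt{M/\varepsilon}$, which gives the upper bound.

For the lower bound, use Proposition 9 with $m=\lfloor cM\rfloor$ and $Q=\lfloor c\sqrt{m/\varepsilon}\rfloor$. In the stated range, $1\le m\le Q^2$ and $kv\ge17\varepsilon$. Lemma 4 gives entropy at least $cmQ^{d-1}$. ∎

Convex bodies in $X$ belong to $\mathcal S_{\rm FC}(C)$ for $p=1$, so Theorem 14 contains the symmetric-difference form of the Dudley–Bronshtein bound. By Theorem 13, the same bound is false for boundaries of bounded area and Willmore energy when $d\ge6$.

We pass from sets to functions by treating each binary digit of a function as a set.

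**Theorem 15 (Full Curvature)** *Let $d\ge2$ and $1\le q<\infty$. Put $\alpha=(d+1)/2$ and $\beta=q(d-1)/2$. If $\alpha\ne\beta$, then as $\varepsilon\to0$,*

$$H_q(\mathcal B_{\rm FC},\varepsilon)\asymp\varepsilon^{-\max\{\alpha,\beta\}}.$$

*If $\alpha=\beta$, the lower bound still holds, and the upper bound holds with an extra factor $\log^{d+2}(1/\varepsilon)$. In particular, the planar elastica ball has entropy $\asymp\varepsilon^{-3/2}$ in both $L^1$ and $L^2$.*

**Proof** For the lower bounds, apply Lemma 4 to Proposition 9. The choice $m=Q^2$ gives entropy at least $cQ^{d+1}$ at a radius $\asymp Q^{-2}$. The choice $m=1$ gives entropy at least $cQ^{d-1}$ at a radius $\asymp Q^{-2/q}$.

For the upper bound, let $\varepsilon=2^{-J}$. Fix weights $\lambda_1,\dots,\lambda_J\in(0,1]$ with sum at most $2$. Let $u$ be smooth, with $|u|\le1$ and $\mathcal E[u]\le1$. For $\tau\in(0,1)$, write the binary expansion

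$$\frac{u+1+\tau}{4}=\sum_{j\ge1}2^{-j}\mathbf 1_{E_j}.$$

By Sard's theorem, for almost every $\tau$ each $E_j$ agrees almost everywhere with a smooth set. Its boundary consists of the level sets $u=2^{2-j}l-1-\tau$, $l\in\mathbb Z$. By (1), $\int_0^1\mathcal E[E_j]\,d\tau\le2^j$. We can therefore choose $\tau$ with $\sum_{j\le J}\lambda_j2^{-j}\mathcal E[E_j]\le2$. In particular,

$$\mathcal E[E_j]\le2^{j+1}/\lambda_j\qquad(j\le J).$$

Use Theorem 14 to describe $E_j$ with $L^1$ error $(\lambda_j2^j\varepsilon)^q\le1$. We may take the approximants to have values in $[0,1]$, so the $L^q$ error for $E_j$ is at most $\lambda_j2^j\varepsilon$. Also round $\tau$ to accuracy $\varepsilon$.

This describes $u$ with $L^q$ error at most $C\varepsilon$. The number of bits is at most

$$CJ+C\varepsilon^{-\beta}\sum_{j=1}^J2^{j(\alpha-\beta)}\lambda_j^{-\alpha-\beta}.$$

Take $\lambda_j=(J+1-j)^{-2}$ if $\alpha>\beta$, take $\lambda_j=j^{-2}$ if $\alpha<\beta$, and take $\lambda_j=1/J$ if $\alpha=\beta$. ∎

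### 5.3 Minimax Rates

The passage from entropy to risk is classical; see Yang (1999) for classification.

**Theorem 16 (Minimax Rates)**

*(1) Let $d\ge3$. With constants independent of $b$,*

$$R_n^{\rm cls}(\mathcal B_{\rm EE})\asymp R_n^{\rm cls}(\mathcal B_{\rm TV})\asymp n^{-1/(d+2)}.$$

*For fixed $b$, we also have $R_n^{\rm reg}(\mathcal B_{\rm EE})\ge c\,n^{-\min\{2/(d+2),\,1/(d-2)\}}$.*

*(2) Let $d\ge2$. Then*

$$R_n^{\rm cls}(\mathcal B_{\rm FC})\asymp n^{-2/(d+5)},\qquad 
R_n^{\rm reg}(\mathcal B_{\rm FC})\asymp n^{-\min\{4/(d+5),\,2/(d+1)\}},$$

*except that for $d=3$ the regression upper bound has an extra factor $\log^{5/2}(n+1)$.*

*(3) For $d=2$, $R_n^{\rm cls}(\mathcal B_{\rm EE})\asymp n^{-2/7}$ and $R_n^{\rm reg}(\mathcal B_{\rm EE})\asymp n^{-4/7}$.*

**Proof** A. *Upper bounds.* For classification, minimize the training error over the signs of the functions in a smallest $L^1$ $\varepsilon$-net of $\mathcal B$. The excess risk of $\operatorname{sign}g$ is at most $\Lambda\|g-u\|_1$. Hoeffding's inequality and a union bound therefore give

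$$R_n^{\rm cls}(\mathcal B)\le C\Big(\varepsilon+\sqrt{(1+H_1(\mathcal B,\varepsilon))/n}\Big).$$

For regression, use least squares over a smallest $L^2$ $\varepsilon$-net, truncated to $[-1,1]$. The oracle inequality for finite classes (Györfi et al., 2002, Theorem 7.1) gives

$$R_n^{\rm reg}(\mathcal B)\le C\big(\varepsilon^2+(1+H_2(\mathcal B,\varepsilon))/n\big).$$

Thus entropy of order $\varepsilon^{-\gamma}$ yields the rates $n^{-1/(2+\gamma)}$ and $n^{-2/(2+\gamma)}$, respectively. Insert Theorems 13 and 15. For FC regression with $d=3$, take $\varepsilon^4\asymp n^{-1}\log^5(n+1)$.

B. *Lower bounds.* Apply Lemma 4 with the following parameters. In each row, take the constant in $Q$ large enough that $nh^2v\le1$ and $k\ge8$. All entries are up to constants.

| Cube | $h$ | $kv$ | $Q$ | Classification | Regression |
|---|---|---|---|---|---|
| Prop. 7 | $Q^{-1}$ | $1$ | $n^{1/(d+2)}$ | $n^{-1/(d+2)}$ | $n^{-2/(d+2)}$ |
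| Prop. 8 | $1$ | $Q^{-d/(d-3)}$ | $n^{(d-3)/(d(d-2))}$ | not needed | $n^{-1/(d-2)}$ |
| Prop. 9, $m=Q^2$ | $Q^{-2}$ | $1$ | $n^{1/(d+5)}$ | $n^{-2/(d+5)}$ | $n^{-4/(d+5)}$ |
| Prop. 9, $m=1$ | $1$ | $Q^{-2}$ | $n^{1/(d+1)}$ | not needed | $n^{-2/(d+1)}$ |

For $d=3$, the first row alone gives the lower bounds in part (1). Part (3) is the case $d=p=2$ of part (2). ∎

## 6. Conclusion

For classification, the minimax advantage of Euler's elastica over total variation is confined to the plane. From dimension three onward, principal curvatures of opposite signs can cancel. A level set can then store one independent bit in every cell of a fine grid, at arbitrarily small Willmore energy. Penalizing the whole second fundamental form prevents this cancellation and lowers the effective dimension to $(d+1)/2$. The first power of the curvature already suffices, and higher powers do not improve the rate.

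These are worst-case results in each fixed dimension. They do not contradict the experiments of Lin et al. (2015), and our estimators, which search finite nets, are not computationally efficient. We have not determined the exact squared-error rate for EE when $d\ge3$. Theorem 16 shows that it can improve on the TV rate $n^{-1/d}$ at most by replacing $d$ with $d-2$.

## Appendix A: Proof of Proposition 6

We bend a saddle tower around each junction. Kapouleas (1997) used bent Scherk towers to desingularize coaxial catenoids and planes in $\mathbb R^3$. Here we need only small Willmore energy, so there is no equation to solve. In the periodic case, every step is carried out periodically.

A. *Straightening a junction.* Dilate so that the junction is the sphere $r=1$, $z=z_0$. There is a diffeomorphism $\Phi(y)=(r(y),z(y))$ from a small disk $\{|y|<3a\}$ onto a neighborhood of $(1,z_0)$, with $D\Phi(0)=I$, that takes the tangent rays to the profile curves.

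Indeed, at a corner the two tube profiles are $z-z_0=\pm\psi(r)$, where $\psi$ is smooth across $r=1$ and $\psi'(1)\ne0$. There we take

$$\Phi^{-1}(r,z)=\big(\psi(r)/\psi'(1),\ z-z_0\big).$$

At a crossing with tube profile $r=R(z)$, we take

$$\Phi^{-1}(r,z)=\big(r-R(z)+R'(z_0)(z-z_0),\ z-z_0\big).$$

B. *Inserting a tower.* Let $\mathcal T$ be the tower that Theorem 2 provides for the tangents at this junction, counted with multiplicity. Put $\delta=\pi/N$ and $\mathcal T_\delta=\delta\mathcal T$. This surface is $2\pi$-periodic in $w$, and symmetric in the planes $w\in\pi\mathbb Z$. Let $\mathcal T'\subset\mathbb R^3$ be the image of $\mathcal T_\delta\cap\{|y|<3a\}$ under

$$\Psi(y,w)=(x_1,s,z)=\big(r(y)\cos w,\ r(y)\sin w,\ z(y)\big).$$

Then $\mathcal T'$ is embedded and symmetric under $s\mapsto-s$.

An embedded symmetric surface meets its symmetry plane orthogonally, unless it is locally contained in that plane. The latter is impossible for the connected, nonplanar analytic surface $\mathcal T$. Thus, near $s=0$, the surface $\mathcal T'$ is locally the graph of a smooth function that is even in $s$, and hence smooth in $s^2$. It follows that

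$$\mathcal T''=\{(x_1,x',z)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R:(x_1,|x'|,z)\in\mathcal T'\}$$

is a smooth embedded hypersurface. For $s>0$, its area element is a constant times $s^{d-3}$ times that of $\mathcal T'$, and

$$\kappa_{\mathcal T''}=\kappa_{\mathcal T'}+(d-3)\,\nu_s/s, \tag{8}$$

where $\nu$ is the unit normal of $\mathcal T'$.

C. *Curvature near the junction.* Let $A_\delta$ and $\mathbf n$ be the second fundamental form and the unit normal of $\mathcal T_\delta$. The wings flatten exponentially, and $\mathbf n_w$ vanishes on the symmetry planes. Therefore

$$|A_\delta|\le C\delta^{-1}e^{-c|y|/\delta},\qquad 
|\mathbf n_w|\le Ce^{-c|y|/\delta}\min\{1,|\sin w|/\delta\}. \tag{9}$$

The metric pulled back by $\Psi$ is $\Phi^*(dr^2+dz^2)+r(y)^2dw^2$. It has bounded derivatives and differs from the Euclidean metric by $O(|y|)$. Since $\mathcal T_\delta$ is minimal, (9) gives

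$$|\kappa_{\mathcal T'}|\le C(1+|y||A_\delta|)\le C .$$

This metric has no mixed terms in $y$ and $w$. Hence the angular component of $\nu$ is $O(|\mathbf n_w|)$, and $|\nu_s|\le|\sin w|+C|\mathbf n_w|$. By (8) and (9), for $0<w<\pi$,

$$|\kappa_{\mathcal T''}|\le C+C(d-3)\frac{e^{-c|y|/\delta}}{\delta+\sin w}.$$

Fix $\sigma\in(0,a)$ and let $\delta\le\sigma$. In each slab $j\delta\le w\le(j+1)\delta$, the part of $\mathcal T_\delta$ with $|y|\le\sigma$ has area at most $C\delta\sigma$. The integral of $e^{-2c|y|/\delta}$ over this part is at most $C\delta^2$. For $d\ge4$, we also have $s^{d-3}(\delta+\sin w)^{-2}\le C(\delta+\sin w)^{-1}$. Summing over the $N$ slabs gives, for every $d\ge3$,

$$\int_{\mathcal T''\cap\{|y|\le\sigma\}}(1+\kappa^2)\le C\sigma+C\sum_{j=1}^N\frac{\delta^2}{j\delta}\le C\sigma+C\delta\log(N+1). \tag{10}$$

D. *Gluing.* On $\sigma\le|y|\le2a$, the wings of $\mathcal T_\delta$ converge smoothly to their half-planes. Rotation preserves $C^2$ convergence at $s=0$, because an even function satisfies $|g_s/s|\le\sup|g_{ss}|$. Hence, in this region and over a face of multiplicity $\mu$, the hypersurface $\mathcal T''$ consists of $\mu$ normal graphs whose heights tend to zero in $C^2$. By embeddedness these heights are strictly ordered: $f_1<\dots<f_\mu$.

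Take a fixed cutoff $\chi$ on the face, with values in $[0,1]$, equal to $1$ for $|y|\le a$ and to $0$ for $|y|\ge3a/2$. Replace $f_l$ by

$$\chi f_l+(1-\chi)\,l\delta ,$$

with heights now measured in the original scale. Use the constant heights $\delta,2\delta,\dots,\mu\delta$ on the rest of the face. Strict order is preserved. Doing this at all junctions gives, for large $N$, a smooth properly embedded hypersurface $S_N$ without boundary.

Outside the regions $|y|\le\sigma$, the hypersurface $S_N$ converges to $S$ in $C^2$ with multiplicity $\mu$. Inside them, (10) applies. Letting $N\to\infty$ and then $\sigma\to0$ proves the convergence of the energies.

E. *The enclosed set.* Since $\mathbb R^d$ is simply connected, $S_N$ bounds a smooth set $E_N$, which is unique up to exchanging the two sides. Choose the side so that $E_N$ agrees with $E$ at one fixed point off $S$.

Join that point to any other point off $S$, by a path that avoids the junctions and is transversal to the faces. For large $N$, each crossing of a face of multiplicity $\mu$ becomes exactly $\mu$ crossings of $S_N$. The label therefore changes exactly at the faces with $\mu=3$. Thus $\mathbf 1_{E_N}\to\mathbf 1_E$ pointwise off $S$, and hence in $L^1_{\rm loc}$. ∎
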